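# Parallel complexity of long predictor steps for sufficient WLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far a fast parallel computation of any kind can move a strictly feasible point of a sufficient weighted linear complementarity problem (WLCP) toward its weight vector. The input is rational and consists of a $P_*(\kappa)$-matrix of order $n$, a strictly feasible point with products $w=x^0s^0$, and a target $0\le\omega\le w$. The task is to find a feasible point with $xs\le\omega$. Let $h$ be the largest number of entries of $w$ whose sum is at most $4(1+4\kappa)\sum_i(w_i-\omega_i)^2/w_i$. We show that the task reduces to at most $(8n)^h$ independent linear systems. Conversely, for fixed $\varepsilon>0$, it is P-hard on every logspace-computable family of data $(w,\omega,\kappa)$ with $h\ge n^\varepsilon$. For $\omega=(1-\theta)w$ and $\max w/\min w\le\rho$, the worst-case threshold for $\theta$ is therefore the classical predictor step length $(n\rho(1+4\kappa))^{-1/2}$, up to a factor $n^\varepsilon$. In particular, reducing the duality gap of a linear program by the fraction $n^{-1/2+\varepsilon}$, $0<\varepsilon<1/2$, is P-hard, even from an exactly centered point and with any feasible output allowed.

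**Keywords:** sufficient weighted linear complementarity problem; predictor step; interior-point method; handicap; parallel complexity; P-hardness

**Mathematics Subject Classification:** 90C33, 90C51, 68Q17

## 1. Introduction

The weighted linear complementarity problem (WLCP) of Potra [1] asks for $x,s\ge0$ with $s=Mx+q$ and $xs=\omega$. Potra [2] later extended its theory to sufficient matrices. By a theorem of Väliaho [4], these are the $P_*(\kappa)$-matrices of Kojima et al. [3]. Recently, Gao, Wei, Zhang and Chi [5] studied a kernel-based predictor-corrector interior-point method (IPM) for sufficient WLCPs, started from a point with $x^0s^0>\omega$.

The theory of such methods uses short steps. In [5, Lemma 7], the predictor is kept feasible by the restriction $\vartheta\le1/\sqrt{n(1+2\kappa')}$ on its step parameter, where $1+4\kappa'=(1+4\kappa)\max x^0s^0/\min\omega$ for $\omega>0$. Thus the dimension, the handicap and the spread of the weights all shorten the step. Yet the experiments in [5] pass from $x^0s^0=e$ to $\omega=e/2$ with $\vartheta$ as large as $0.8$, in a number of iterations that hardly depends on $n$. This suggests a question. Does the restriction belong to the search direction, so that a better kernel function could remove it? Or does it apply to every computation that, like a Newton step, runs in polylogarithmic parallel time?

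Earlier work does not decide this. Among upper bounds, E.-Nagy and Végh [6] replaced the handicap by its best value over diagonal rescalings. Ma, Végh and Vladu [7] reduced the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps. The lower bounds of Todd and Ye [8], Deza et al. [9] and Allamigeon et al. [10, 11] restrict either the search directions or the neighborhood of the central path. For unrestricted algorithms, linear programming is P-hard [12], as is its approximation [13]. Kalai, Raz and Regev [14] obtained hardness even for a fixed polyhedron. These last results do not concern the progress that can be made from a given centered point.

We answer the question in terms of an integer $h$, defined in (2.4), which depends only on $w=x^0s^0$, the target $0\le\omega\le w$, and $\kappa$. All data are rational, and $\varepsilon>0$ is fixed.

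- A feasible point with $xs\le\omega$ can be found from at most $(8n)^h$ independent linear systems (Theorem 1).
- Finding such a point is P-hard for *every* logspace-computable family $(w,\omega,\kappa)$ with $h\ge n^\varepsilon$. Only the matrix is chosen adversarially (Theorem 2).
- For $\omega=(1-\theta)w$ and weight ratio $\rho$, one predictor step suffices if $\theta<\frac12(n\rho(1+4\kappa))^{-1/2}$. Exceeding $(n\rho(1+4\kappa))^{-1/2}$ by a factor $n^\varepsilon$ is P-hard in the worst case (Theorem 3).

For these last targets and $\theta\le1/2$, the quantity $n(1+2\kappa')$ is within a factor $2$ of $n\rho(1+4\kappa)$. Hence, unless $\mathsf P=\mathsf{NC}$, each of the three factors in the restriction of [5] is necessary, with its exponent. The lower bounds assume nothing about kernels, directions or neighborhoods. The upper bound concerns the inequality $xs\le\omega$, while the lower bounds also apply to the approximate solution of $xs=\omega$.

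Several ingredients come from earlier work. The norm $\|(w-\omega)/\sqrt w\|$ occurs in the proximity measure of Jansen et al. [15], and the case $h=0$ is the classical estimate of a Newton direction [3]. Steering an LP with many repeated constraints is an idea used in [9]. Section 4.2 follows Feige and Kilian [16] in searching a low-degree encoding of a computation for a faulty step; see [17, 18] for related proof systems. It also uses fingerprint search for a first difference [19], local distributions in the style of Sherali and Adams [20], the Schwartz–Zippel argument [21], and repair by mixing with the uniform distribution [22]. We prove in full the polynomial-size statement that we need.

Section 2 defines the problem and the index $h$. Section 3 presents the algorithm. Section 4 proves its correctness and the lower bounds. Section 5 gives examples, and Section 6 concludes.

Products, quotients, maxima, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\min w$, $\max w$ for the extreme entries of $w$. The bracket $[\,\cdot\,]$ equals $1$ if all enclosed conditions hold and $0$ otherwise. The symbol $\operatorname{avg}$ denotes a uniform average.

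## 2. Preliminaries

Let $\kappa\ge0$ and put $K=1+4\kappa$. A matrix $M\in\mathbb R^{n\times n}$, $n\ge2$, is a $P_*(\kappa)$-matrix if

$$\sum_{i=1}^n\psi\big(u_i(Mu)_i\big)\ge0\quad\text{for all }u\in\mathbb R^n,\qquad\text{where }\psi(t)=\max\{t,Kt\}.\tag{2.1}$$

A pair $(x,s)\ge0$ is *feasible* if $s=Mx+q$, and *strictly feasible* if also $x,s>0$.

An instance of the *step problem* consists of rational data $M,q,\kappa$, a strictly feasible rational point $(x^0,s^0)$, and a rational vector $\omega$ with $0\le\omega\le w:=x^0s^0$. It is promised that $M$ is a $P_*(\kappa)$-matrix. The task is to find rational $x,s$ with

$$s=Mx+q,\qquad x,s\ge0,\qquad xs\le\omega.\tag{2.2}$$

The required relative decreases are

$$\theta_i=1-\omega_i/w_i\in[0,1].\tag{2.3}$$

We define the *blocking index* by

$$h=h(w,\omega,\kappa)=\max\Big\{|A|:\ A\subseteq\{1,\dots,n\},\ \sum_{i\in A}w_i\le4K\sum_{i=1}^nw_i\theta_i^2\Big\}.\tag{2.4}$$

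It does not involve $M$ or $q$, and it is found by sorting $w$.

The class $\mathsf{NC}$ consists of the problems solved by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. In $\mathsf{NC}^2$ the depth is $O(\log^2L)$, where $L$ is the input length. We use three standard facts.

1. Determinants and inverses of rational matrices are computable in $\mathsf{NC}^2$ [24].
2. Iterated sums and products of rational numbers, and comparisons, are computable in logarithmic space [25].
3. The circuit value problem is P-complete under logspace reductions [23]. Its input is a sequence of gates, each a Boolean constant or the NAND of two earlier gates. The value of a designated output gate is required.

We call a search problem *P-hard* if one logspace map turns each circuit into a valid instance, and another recovers the output value from the circuit and any correct answer. An $\mathsf{NC}$ algorithm for such a problem would imply $\mathsf P=\mathsf{NC}$. A family of rational data indexed by $n$ is *logspace-computable* if its $n$th member can be written in space $O(\log n)$.

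## 3. The predictor step with blocked components

Consider the Newton-type system

$$\Delta s=M\Delta x,\qquad s^0\Delta x+x^0\Delta s=2(\omega-w).\tag{3.1}$$

If $\omega$ is a multiple of $w$, its solution is a multiple of the usual predictor direction. For $x=x^0+\Delta x$ and $s=s^0+\Delta s$, the second equation reads $s^0x+x^0s=2\omega$.

A long step of this kind may leave the nonnegative orthant. We therefore allow a component to abandon its Newton equation, provided that it lies on the boundary. Let $\mathcal F_\omega$ be the polyhedron defined by $s=Mx+q$ and

$$x_i\ge0,\qquad s_i\ge0,\qquad s_i^0x_i+x_i^0s_i\ge2\omega_i\qquad(i=1,\dots,n).\tag{3.2}$$

A point of $\mathcal F_\omega$ is *tight* if, for every $i$, at least one of these three inequalities is an equality. An index $i$ is *blocked* if $x_is_i=0$. We will see that a tight vertex exists and has at most $h$ blocked indices. Algorithm 1 tries all possibilities at once.

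---

**Algorithm 1.** Parallel step for sufficient WLCPs

**Input:** an instance of the step problem.

**begin**

1. Compute $h$ from (2.4).
2. **In parallel**, for each $A\subseteq\{1,\dots,n\}$ with $|A|\le h$, and each choice of a nonempty subset of the three inequalities (3.2) for every $i\in A$:
   - impose $s=Mx+q$;
   - impose the chosen inequalities as equations for $i\in A$;
   - impose $s_i^0x_i+x_i^0s_i=2\omega_i$ for $i\notin A$;
   - if this linear system has a unique solution, test it against (2.2).
3. Return the first solution that passes the test.

**end**

---

For $h=0$, the algorithm solves only the system (3.1).

## 4. Analysis of the step problem

We first show that Algorithm 1 succeeds. We then encode a circuit in linear inequalities that tolerate errors, and place these inequalities in a WLCP with prescribed weights.

### 4.1. Feasibility of the algorithm

**Lemma 1.** *If $M$ is a $P_*(\kappa)$-matrix and $u(Mu)\le y-z$ with $y,z\ge0$, then $e^Tz\le Ke^Ty$.*

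*Proof.* The function $\psi$ is increasing, and $\psi(y_i-z_i)\le Ky_i-z_i$ because $K\ge1$. Sum over $i$ and use (2.1). □

**Lemma 2.** *Every tight point satisfies (2.2) and has at most $h$ blocked indices.*

*Proof.* Put $\hat x=x/x^0$ and $\hat s=s/s^0$. Then $\hat x_i+\hat s_i\ge2(1-\theta_i)$, and $u=x-x^0$ satisfies $u(Mu)=w(\hat x-e)(\hat s-e)$. Let $A$ be the set of blocked indices.

For $i\notin A$, tightness gives $\hat x_i+\hat s_i=2(1-\theta_i)$. The product of two real numbers is at most the square of their mean, so

$$x_is_i\le w_i(1-\theta_i)^2\le\omega_i,\qquad(\hat x_i-1)(\hat s_i-1)\le\theta_i^2.$$

For $i\in A$, we have $x_is_i=0\le\omega_i$ and

$$(\hat x_i-1)(\hat s_i-1)=1-\hat x_i-\hat s_i\le2\theta_i-1\le2\theta_i^2-\tfrac12.$$

Apply Lemma 1 with $y_i=2w_i\theta_i^2$ and $z_i=\frac12w_i[i\in A]$. This gives $\sum_{i\in A}w_i\le4K\sum_iw_i\theta_i^2$, so $|A|\le h$. □

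**Lemma 3.** *The polyhedron $\mathcal F_\omega$ has a tight vertex.*

*Proof.* Let $\hat M=\operatorname{diag}(s^0)^{-1}M\operatorname{diag}(x^0)$. If $\hat Mc=-c$, then $u=x^0c$ satisfies $u(Mu)=-wc^2$, and Lemma 1 gives $c=0$. Hence $I+\hat M$ is invertible. Define continuous maps on $\mathbb R^n$ by

$$p(c)=\max\{\omega/w,|c|\}-e,\qquad\Phi(c)=(I+\hat M)^{-1}(I-\hat M)\,p(c).$$

By Schaefer's theorem [26], a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ has a fixed point if the solutions of $c=\lambda\Phi(c)$, $0<\lambda\le1$, form a bounded set.

Take such a solution and write $p=p(c)$. Then $\hat M(p+c/\lambda)=p-c/\lambda$, so $u=x^0(p+c/\lambda)$ satisfies

$$u(Mu)=w(p^2-c^2/\lambda^2)\le w(p^2-c^2)\le w(3e-2|c|).$$

For the last inequality, note that $p_i^2-c_i^2=1-2|c_i|$ if $|c_i|\ge\omega_i/w_i$, and that otherwise $|p_i|,|c_i|\le1$. Lemma 1 gives $2w^T|c|\le3Ke^Tw$, which is the required bound.

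For a fixed point $c$, put $x=x^0(e+p+c)$ and $s=s^0(e+p-c)$. Then $s-s^0=M(x-x^0)$. Since $e+p=\max\{\omega/w,|c|\}$, the point $(x,s)$ lies in $\mathcal F_\omega$ and is tight. All points of the smallest face containing it are tight. This face lies in the nonnegative orthant and therefore has a vertex. □

### 4.2. Linear inequalities that evaluate a circuit

In the usual gate-by-gate linear encoding of a circuit, an error can double at every gate. We need an encoding that tolerates errors of inverse polynomial relative size.

Fix a circuit. Add constant gates until it has $N=\ell^\ell$ gates, with the least possible $\ell\ge2$. This increases its size only polynomially. Label the gates, in lexicographic order, by the words of length $\ell$ over $\Sigma=\{0,\dots,\ell-1\}$. Let $o$ be the output gate and $b\in\mathbb F_2^N$ the vector of true gate values. For $a\in\mathbb F_2^N$, let $U_t(a)$ equal $1$ if $a$ violates the defining equation of gate $t$, and $0$ otherwise.

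Let $\mathbb F$ be the field of characteristic $2$ with $16\ell^4\le|\mathbb F|<32\ell^4$, and put

$$\delta=\ell^2/|\mathbb F|\le1/(16\ell^2).$$

Let $\mathcal G\subset\mathbb F^\Sigma$ consist of the unit vectors $\chi_0,\dots,\chi_{\ell-1}$ and the vectors

$$\nu_c(\xi)=(1,\xi,\dots,\xi^{c-1},0,\dots,0),\qquad0\le c\le\ell,\quad\xi\in\mathbb F,$$

where $\nu_0(\xi)=0$. Each $g=(g_1,\dots,g_\ell)\in\mathcal G^\ell$ defines an $\mathbb F$-valued linear form in $z\in\mathbb F_2^N$:

$$Z(g)=\sum_{t\in\Sigma^\ell}z_t\,g_1(t_1)\cdots g_\ell(t_\ell).$$

A *seed* is a pair $(r,\alpha)\in\mathbb F^\ell\times\mathbb F^\ell$. For a seed and a word $v$ of length $l\le\ell$, define

$$\begin{aligned}
P_v&=Z\big(\chi_{v_1},\dots,\chi_{v_l},\nu_\ell(r_{l+1}),\dots,\nu_\ell(r_\ell)\big),\\
Q_v&=Z\big(\chi_{v_1},\dots,\chi_{v_{l-1}},\nu_{v_l}(\alpha_l),\nu_\ell(r_{l+1}),\dots,\nu_\ell(r_\ell)\big),
\end{aligned}$$

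with $Q_\emptyset=0$ for the empty word. Then $P_t=z_t$ for every gate $t$. For $l<\ell$,

$$P_v=\sum_{c\in\Sigma}r_{l+1}^cP_{vc},\qquad Q_{vc}=\sum_{j<c}\alpha_{l+1}^jP_{vj}.\tag{4.1}$$

We use two kinds of lists of forms.

- A *branch* lists $P_{v'}$ and $Q_{v'}$ for one seed and all prefixes $v'$ of one word $v$, including $\emptyset$ and $v$.
- A *fiber* lists the $\ell$ forms obtained from some $Z(g)$ by replacing one fixed argument with $\chi_0,\dots,\chi_{\ell-1}$. By linearity, it determines $Z(g)$ for every value of that argument.

A *view* is a concatenation of four such lists, with repetitions allowed. After choosing a basis of $\mathbb F$ over $\mathbb F_2$, a view is a linear map $V:\mathbb F_2^N\to\mathbb F_2^d$ with $d=O(\ell\log\ell)=O(\log N)$. There are at most $2N|\mathbb F|^{2\ell}$ branches and $\ell|\mathcal G|^\ell$ fibers. Hence there are $\ell^{O(\ell)}=N^{O(1)}$ views.

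A real function of $a\in\mathbb F_2^N$ is *local* if it depends only on $Va$ for some view $V$. An inequality is local if the difference of its two sides is local. A *pseudo-expectation* is a linear functional $\mathbf E$ on all real functions of $a$ such that $\mathbf E1=1$ and $\mathbf Ef\ge0$ for every nonnegative local $f$. Thus $\mathbf E$ may be applied to any local inequality.

In the next two lemmas, $\mathbf E$ is a pseudo-expectation and all forms are evaluated at $z=a-b$. This translation does not affect locality.

**Lemma 4.** *Let $g\in\mathcal G^\ell$ and $T\subseteq\{1,\dots,\ell\}$. For $l\in T$, suppose that $g_l$ vanishes outside $\{0,\dots,c_l-1\}$, where $0\le c_l\le\ell$. For $\xi\in\mathbb F^T$, obtain $g^\xi$ by replacing $g_l$ with $\nu_{c_l}(\xi_l)$ for all $l\in T$. If $Y\ge0$ is determined by one branch and does not depend on $\xi$, then*

$$\operatorname{avg}_\xi\mathbf E\big(Y\,[Z(g)\ne0,\ Z(g^\xi)=0]\big)\le\delta\,\mathbf EY.$$

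*Proof.* Replace the arguments one at a time, obtaining $Z_0=Z(g),Z_1,\dots,Z_{|T|}=Z(g^\xi)$. Suppose that step $i$ replaces argument $l$. There is a fiber $(p_0,\dots,p_{\ell-1})$, independent of $\xi_l$, such that

$$Z_{i-1}=\sum_{j<c_l}g_l(j)p_j,\qquad Z_i=\sum_{j<c_l}\xi_l^jp_j.$$

Wherever $Z_{i-1}\ne0$, the value $Z_i$ is a nonzero polynomial in $\xi_l$ of degree less than $\ell$. Therefore

$$\operatorname{avg}_{\xi_l}Y[Z_{i-1}\ne0,\ Z_i=0]\le\frac{\ell}{|\mathbb F|}\,Y.$$

This inequality involves one branch and one fiber, so it is local. Also,

$$Y[Z_0\ne0,\ Z_i=0]\le Y[Z_0\ne0,\ Z_{i-1}=0]+Y[Z_{i-1}\ne0,\ Z_i=0],$$

which involves one branch and two fibers. Apply $\mathbf E$ to both inequalities, average over $\xi$, and sum over the at most $\ell$ steps. □

**Lemma 5.** *Every pseudo-expectation satisfies*

$$\mathbf E[a_o\ne b_o]\le\frac14+\sum_t\mathbf EU_t.$$

*Proof.* The following indicators describe a search for the first nonzero entry of $z$:

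$$X_v=[P_v\ne0,\ Q_v=0],\qquad W_v=\prod_{v'\text{ prefix of }v}X_{v'}.$$

Write $P',Q',X',W'$ for the same quantities formed with a second, independent seed. Averaging over both seeds, put

$$S_l=\operatorname{avg}\sum_{|v|=l}\mathbf EW_v,\qquad D_l=\operatorname{avg}\sum_{|v|=l}\mathbf E\big(W_v(1-W'_v)\big).$$

*Step 1: the search nearly preserves mass.* Let $|v|=l<\ell$. By (4.1), for each value of $\alpha_{l+1}$ the fiber $(P_{vc})_{c\in\Sigma}$ determines all $X_{vc}$.

If this fiber is zero, all $X_{vc}$ vanish. Otherwise, the least $c$ with $P_{vc}\ne0$ has $X_{vc}=1$. Each smaller $c$ has $X_{vc}=0$, and each larger $c$ has $Q_{vc}=0$ for fewer than $\ell$ values of $\alpha_{l+1}$. Moreover, $W_v=1$ implies $P_v\ne0$, so the fiber is then nonzero. It follows that

$$W_v\le\sum_cW_{vc},\qquad\operatorname{avg}_{\alpha_{l+1}}\sum_cX_{vc}\le1+\delta.\tag{4.2}$$

The first inequality involves a branch and a fiber. The branches of $v$ for the two seeds do not depend on $\alpha_{l+1}$. Hence the second inequality remains local after multiplication by $W_v$ or by $W_v(1-W'_v)$. Since $S_0\le1$, we obtain

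$$S_0\le S_l\le(1+\delta)^l.\tag{4.3}$$

*Step 2: the two searches nearly agree.* Lemma 4 with $Y=1$ gives $D_0\le\delta$. For $|v|=l<\ell$,

$$W_{vc}(1-W'_{vc})\le W_v(1-W'_v)X_{vc}+W'_v[Q'_{vc}\ne0,\ Q_{vc}=0]+W_v[P_{vc}\ne0,\ P'_{vc}=0].$$

Indeed, if the left side is $1$, then $W_v=X_{vc}=1$, and either $W'_v=0$, or $W'_v=1$ and $X'_{vc}=0$. The inequality involves two branches, so it is local.

Apply $\mathbf E$, sum over $v$ and $c$, and average. Bound the first term by (4.2). For the second, fix the second seed and apply Lemma 4 to the first seed. For the third, exchange the roles of the seeds. This yields

$$D_{l+1}\le(1+\delta)D_l+2\ell\delta S_l.$$

By (4.3) and induction,

$$D_\ell\le(2\ell^2+1)\,\delta\,(1+\delta)^\ell.\tag{4.4}$$

*Step 3: the search ends at a violated gate.* For an input gate $u$ of gate $t$, let $v(u,t)$ be the shortest prefix of $t$ that is not a prefix of $u$. We claim that

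$$W_t\le U_t+W_t(1-W'_t)+\sum_{u\text{ input of }t}W_t\,[z_u\ne0,\ Q'_{v(u,t)}=0].\tag{4.5}$$

Only the case $W_t=W'_t=1$ needs checking. Then $z_t\ne0$ and all $Q'_{v(u,t)}$ vanish. Either some input has $z_u\ne0$, or gate $t$ has correct inputs and a wrong value, so that $U_t=1$. This proves (4.5). The inequality is local, since it involves two branches and at most two fibers for the inputs.

Let $l$ be the length of $v(u,t)$. Since $u$ precedes $t$, we have $u_l<t_l$. Thus Lemma 4 applies to each term of the last sum in (4.5), with $g=(\chi_{u_1},\dots,\chi_{u_\ell})$, $T=\{l,\dots,\ell\}$, $c_l=t_l$, and $c_j=\ell$ for $j>l$. Consequently,

$$S_\ell\le\sum_t\mathbf EU_t+D_\ell+2\delta S_\ell.\tag{4.6}$$

Finally, the inequality $[z_o\ne0]\le W_\emptyset+[z_o\ne0,\ P_\emptyset=0]$ is local. Lemma 4 and (4.3) give $\mathbf E[z_o\ne0]\le S_\ell+\delta$. Using (4.3), (4.4) and (4.6),

$$\mathbf E[z_o\ne0]-\sum_t\mathbf EU_t\le(2\ell^2+4)\,\delta\,(1+\delta)^\ell\le\frac3{16}\exp\Big(\frac1{32}\Big)<\frac14.\qquad\square$$

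**Lemma 6.** *From the circuit, one can compute in logarithmic space an integer matrix $G$, with dimensions and entries bounded by $N^{O(1)}$, that has the following properties.*

*(i) There is a $0/1$ vector $\zeta^*$ with $\zeta_1^*=1$ and $G\zeta^*\ge0$.*

*(ii) If a real vector $\zeta$ satisfies $G\zeta\ge-e$ and $\zeta_1\ge4N$, then $b_o=[2\zeta_2>\zeta_1]$.*

*Proof.* Let $\Pi\subseteq\mathbb F_2^N$ be the union of the row spaces of all views. It has $N^{O(1)}$ elements and contains every vector with at most three nonzero entries. Introduce a real variable $\zeta(f)$ for each $f\in\Pi$. Order the variables so that $\zeta_1=\zeta(0)$ and $\zeta_2=\zeta(e_o)$.

Put $y(0)=\zeta_1$ and $y(f)=\zeta_1-2\zeta(f)$ for $f\ne0$. Define a signed measure on $\mathbb F_2^N$ by

$$\mu(a)=2^{-N}\sum_{f\in\Pi}(-1)^{f^Ta}y(f).$$

By orthogonality of characters, $\sum_a(-1)^{f^Ta}\mu(a)=y(f)$ for $f\in\Pi$. The components of $G\zeta$ are the following linear forms.

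- For each view $V:\mathbb F_2^N\to\mathbb F_2^d$ and each $c\in\mathbb F_2^d$, take

$$2^d\mu\{a:Va=c\}=\sum_{\beta\in\mathbb F_2^d}(-1)^{\beta^Tc}\,y(V^T\beta).\tag{4.7}$$

- For each gate $t$, take $-8\sum_aU_t(a)\mu(a)$. Since $U_t$ depends on at most three bits, this is a combination of at most eight values $y(f)$ with bounded integer coefficients.

The size bounds follow. A pair $(V,\beta)$ has a description of $O(\log N)$ bits, from which any entry of $V^T\beta$ is computable in space $O(\log N)$. The field itself can be found by exhaustive search within this space. Two such vectors can be compared entry by entry, and each $f\in\Pi$ can be named by the first pair that produces it. Hence $G$ is computable in logarithmic space.

For (i), take $\zeta^*(0)=1$ and $\zeta^*(f)=f^Tb\in\{0,1\}$ for $f\ne0$. Then $y(f)=(-1)^{f^Tb}$, so $\mu$ agrees on local functions with the point mass at $b$. The forms (4.7) are nonnegative and the gate forms vanish.

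For (ii), let $\tilde\mu$ be the sum of $\mu$ and the uniform probability measure. A nonempty set $\{a:Va=c\}$ has uniform measure at least $2^{-d}$, and its $\mu$-measure is at least $-2^{-d}$ by (4.7). The total mass of $\tilde\mu$ is $\zeta_1+1$. Therefore integration against $\tilde\mu/(\zeta_1+1)$ is a pseudo-expectation $\mathbf E$.

Exactly half of all vectors $a$ violate a given gate, so

$$\mathbf EU_t\le\frac{1/8+1/2}{\zeta_1+1}<\frac1{4N}.$$

Lemma 5 now gives $\mathbf E[a_o\ne b_o]<1/2$. Hence $\zeta_1-2\zeta_2=(\zeta_1+1)\,\mathbf E(-1)^{a_o}$ is positive if $b_o=0$ and negative if $b_o=1$. □

### 4.3. Construction of the hard WLCP

Let $G\in\mathbb Z^{k_2\times k_1}$ be the matrix of Lemma 6, and put

$$k=k_1+k_2+1,\qquad B=k+8N+2+\sum_{i,j}|G_{ij}|=N^{O(1)}.$$

We place $G$ on $k$ components of small weight. The other components are coupled to them so that progress toward $\omega$ forces $\zeta_1$ to be large.

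**Lemma 7.** *Let $w>0$, $0\le\omega\le w$ and $\kappa\ge0$ be rational, with $h(w,\omega,\kappa)\ge18B^2$. From these data and the circuit, one can compute in logarithmic space a $P_*(\kappa)$-matrix $M$ and a set $J$ of $n-k$ indices with the following property. Put $x^0=e$, $s^0=w$ and $q=w-Me$. After a computed renumbering of the components, every feasible $(x,s)$ with*

$$\sum_{j\in J}\frac{\theta_j}{2-\theta_j}\,(x_js_j-\omega_j)\le0\tag{4.8}$$

*satisfies $b_o=[2(x_2-1)>x_1-1]$. In particular, this holds for every solution of (2.2). If $\kappa=0$, then $M$ is skew-symmetric.*

*Proof.* Take $2k$ indices of smallest weight, and let $\bar w$ be the largest of their weights. Split them into two sets of size $k$, and choose a set on which $\sum w_i\theta_i^2$ is no larger than on the other. Renumber the chosen set as $\{1,\dots,k\}$, and let $J=\{k+1,\dots,n\}$. Then

$$R:=\sum_{j\in J}w_j\theta_j^2\ge\frac12\sum_{i=1}^nw_i\theta_i^2.$$

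Any set of $h$ indices contains at least $h-2k\ge16B^2$ indices of weight at least $\bar w$. By (2.4), $16B^2\bar w\le8KR$, that is,

$$KR\ge2B^2\bar w>0.\tag{4.9}$$

Define $\gamma_j=Bw_j\theta_j/R$ for $j\in J$. With blocks of sizes $k_1,k_2,1,n-k$, set

$$M=\bar w\begin{pmatrix}0&-G^T&-e_1&0\\G&0&0&0\\e_1^T&0&0&\gamma^T\\0&0&-\gamma/K&0\end{pmatrix}.\tag{4.10}$$

The construction needs only sorting and rational arithmetic, so it runs in logarithmic space.

Multiplying the rows in $J$ by $K$ makes $M$ skew-symmetric. Thus $\sum_id_iu_i(Mu)_i=0$ for all $u$, with $d_i\in\{1,K\}$. Since $d_it\le\psi(t)$ for all real $t$, condition (2.1) holds.

Let $(x,s)$ be feasible, and write $x-e=(\zeta,\lambda,\pi,\eta)$ in the same blocks. We have $s=w+M(x-e)\ge0$, and $w_i\le\bar w$ for $i\le k$. The first three block rows therefore give

$$G^T\lambda+\pi e_1\le e,\qquad G\zeta\ge-e,\qquad\zeta_1+\gamma^T\eta\ge-1.\tag{4.11}$$

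Take the inner product of the first inequality with $\zeta^*$. Since $\lambda\ge-e$ and $G\zeta^*\ge0$,

$$\pi\le e^T\zeta^*+e^TG\zeta^*\le B.$$

The last block row and (4.9) now give

$$s_j\ge w_j-\frac{\bar wB^2}{KR}\,w_j\theta_j\ge w_j(1-\theta_j/2)\qquad(j\in J).$$

Since $x_j=1+\eta_j\ge0$ and $\omega_j\le w_j(1-\theta_j/2)^2$, it follows that

$$\frac{x_js_j-\omega_j}{1-\theta_j/2}\ge w_j(\eta_j+\theta_j/2).$$

Multiply by $\theta_j$, sum over $J$, and use (4.8). We obtain $\sum_{j\in J}w_j\theta_j\eta_j\le-R/2$, that is, $\gamma^T\eta\le-B/2$. By (4.11), $\zeta_1\ge B/2-1\ge4N$ and $G\zeta\ge-e$. Lemma 6(ii) completes the proof. □

### 4.4. Complexity bounds

**Theorem 1.** *Algorithm 1 solves the step problem with at most $(8n)^h$ independent linear systems. Instances of length $L$ and blocking index at most $h$ are solved by circuits of depth $O(\log^2L+h\log n)$ and size $n^{O(h)}L^{O(1)}$. In particular, the problem is in $\mathsf{NC}^2$ for bounded $h$. If $h=0$, the output is the single step (3.1), and it is strictly feasible.*

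*Proof.* By Lemmas 2 and 3, some tight vertex satisfies (2.2) and has a set $A$ of at most $h$ blocked indices. A vertex is the unique solution of its active constraints, and for $i\notin A$ only the third inequality in (3.2) is active. Hence the algorithm examines this vertex.

The number of systems is $\sum_{j\le h}\binom nj7^j\le(8n)^h$. Each can be tested for a unique solution, and solved, in $\mathsf{NC}^2$ through its normal equations. Selecting the first successful one adds depth $O(h\log n+\log L)$. If $h=0$, no index is blocked, so $x,s>0$. □

**Theorem 2.** *Fix $\varepsilon>0$. Consider any logspace-computable family $(w,\omega,\kappa)$, with $w\in\mathbb Q^n$ positive, $0\le\omega\le w$ and $\kappa\ge0$, such that $h(w,\omega,\kappa)\ge n^\varepsilon$ for all large $n$.*

*(i) The step problem restricted to these data, with $x^0=e$ and $s^0=w$, is P-hard.*

*(ii) If $\omega<w$, it is also P-hard to solve the WLCP approximately from this starting point, in the sense of finding a feasible point with $\|xs-\omega\|_\infty\le\frac12\min(w-\omega)$.*

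*For $\kappa=0$, both statements hold with skew-symmetric matrices.*

*Proof.* Given a circuit, choose a sufficiently large $n=N^{O(1)}$ with $n^\varepsilon\ge18B^2$, and apply Lemma 7. This proves (i).

A point as in (ii) satisfies $xs\le\omega':=(w+\omega)/2$. Replacing $\omega$ by $\omega'$ divides the bound in (2.4) by $4$. The $\lfloor h/4\rfloor$ smallest weights sum to at most a quarter of the $h$ smallest. Hence $h(w,\omega',\kappa)\ge\lfloor h/4\rfloor\ge n^{\varepsilon/2}$ for large $n$, and (i) applies to $\omega'$. □

We now specialize to a common relative decrease $\theta$.

**Theorem 3.** *Let $\rho\ge1$, $\kappa\ge0$ and $\theta\in(0,1]$ be logspace-computable rational-valued functions of $n$. Fix $0<\varepsilon<1/2$ and put*

$$\theta^*=\frac1{\sqrt{n\rho(1+4\kappa)}}.$$

*Consider the instances with $\max w\le\rho\min w$ and $\omega=(1-\theta)w$.*

*(i) If $\theta<\theta^*/2$, one predictor step solves the step problem and is strictly feasible.*

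*(ii) If $\theta\ge n^\varepsilon\theta^*$ for all large $n$, the step problem is P-hard.*

*(iii) If, in addition to the hypothesis of (ii), $1+4\kappa\le n\rho$, then it is P-hard even to find a feasible point with $x^Ts\le(1-\theta)(x^0)^Ts^0$.*

*Proof.* In case (i), $4K\theta^2e^Tw\le4K\theta^2n\rho\min w<\min w$. Thus $h=0$, and Theorem 1 applies.

For (ii), let $w$ have $\lfloor n/2\rfloor$ entries equal to $1$ and the others equal to $\rho$. Then $e^Tw\ge n\rho/2$. For $\omega'=(1-\theta/2)w$, the bound in (2.4) equals $K\theta^2e^Tw\ge n^{2\varepsilon}/2$. Therefore, for large $n$,

$$h(w,\omega',\kappa)\ge\min\{\lfloor n/2\rfloor,\lfloor n^{2\varepsilon}/2\rfloor\}\ge n^\varepsilon.$$

Choose a sufficiently large $n=N^{O(1)}$ with $n^\varepsilon\ge18B^2$, and apply Lemma 7 to $\omega'$. Since $\omega\le\omega'$, this proves (ii).

For (iii), use the same instance. The $k$ indices outside $J$ have weight $1$. Since $K\le n\rho$, we have $\theta\ge n^\varepsilon/(n\rho)$, and so $\frac12\theta e^Tw\ge n^\varepsilon/4\ge k$. Any point as in (iii) satisfies

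$$\sum_{j\in J}x_js_j\le(1-\theta)e^Tw\le(1-\theta/2)e^Tw-k\le\sum_{j\in J}\omega'_j.$$

All relative decreases for $\omega'$ are equal, so this is condition (4.8) for $\omega'$. □

**Remark 1.** For $\kappa=0$, grouping the blocks of (4.10) as $(\zeta,\eta)$ and $(\lambda,\pi)$ puts $M$ in the form $\begin{pmatrix}0&-C^T\\C&0\end{pmatrix}$. The instance is then a primal-dual pair of linear programs with duality gap $x^Ts$. For $\rho=1$, the starting point is exactly centered. Thus Theorem 3(iii) gives the statement about linear programs in the abstract.

**Remark 2.** Some restriction on $\kappa$ is needed in Theorem 3(iii), unless $\mathsf P=\mathsf{NC}$. The predictor ray has the form

$$x=x^0((1-t)e+tc),\qquad s=s^0((1-t)e-tc)$$

for some vector $c$. At $t=1/(1+\|c\|_\infty)$, the point is feasible, one product vanishes, and no product has increased. The gap has then fallen by at least the fraction $1/(n\rho)$, whatever the handicap.

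## 5. Examples

The following values of $h$ come directly from (2.4). No numerical experiments are reported, since the hard instances have polynomial but impractically large size.

**Problem 1.** Let $w=e$ and $\omega=(1-\theta)e$. Then $h=\min\{n,\lfloor4Kn\theta^2\rfloor\}$. The data $x^0=s^0=e$ and $\omega=e/2$ of the experiments in [5] have $h=n$.

By Theorem 2(ii), reaching $\|xs-e/2\|_\infty\le1/4$ from this start is P-hard for skew-symmetric $M$. Consider any method whose iterations are computed in $\mathsf{NC}$ on iterates of polynomial length. Unless $\mathsf P=\mathsf{NC}$, it cannot solve all these instances in polylogarithmically many iterations. Under this assumption, the nearly constant iteration counts in [5] cannot extend to all monotone matrices.

**Problem 2.** Let $w=e$, and let $\omega$ have $m$ entries equal to $0$ and the others equal to $1$. Then $h=\min\{n,\lfloor4Km\rfloor\}$. Driving one prescribed product to zero without increasing the others is therefore in $\mathsf{NC}^2$ for bounded $\kappa$. It is P-hard for $\kappa=n$.

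**Problem 3.** Let $\kappa=0$ and $w_i=2^i$. Obtain $\omega$ by halving only $w_j$, where $j\ge2$. The bound in (2.4) is $2^j$, so $h=j-1$. The step problem is in $\mathsf{NC}^2$ for fixed $j$ and is P-hard for $j=n$. In both cases $\max w/\min\omega=2^{n-1}$. Thus the index $h$ separates targets that the weight ratio does not distinguish.

## 6. Conclusions

For rational sufficient WLCPs with $\omega\le x^0s^0$, the blocking index $h$ governs the worst-case parallel complexity of reaching $xs\le\omega$. The task is in $\mathsf{NC}^2$ for bounded $h$, and has polylogarithmic depth and quasi-polynomial size for polylogarithmic $h$. It is P-hard on every logspace-computable family of data with $h\ge n^\varepsilon$. Unless $\mathsf P=\mathsf{NC}$, the classical predictor step length is therefore optimal in the worst case among $\mathsf{NC}$ algorithms, up to a factor $n^\varepsilon$, jointly in the dimension, the handicap and the weight ratio.

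The upper bound does not recenter the point it returns. The lower bounds limit the progress of polylogarithmically many iterations, but do not determine the total iteration count of an IPM. The range of $h$ between polylogarithmic and polynomial growth is not classified here.
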